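# Valid Confidence Regions from an Inconsistent Bootstrap, with Application to Deepest Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Aelst, Rousseeuw, Hubert and Struyf proposed confidence regions based on bootstrapped deepest regression fits. Under regularity conditions we show that this bootstrap is inconsistent, and that its percentile intervals nevertheless have asymptotic coverage at least the nominal level. (Beyond simple regression we assume that the limiting optimization problem has a unique solution.) The coverage result is a case of a general theorem. Whenever bootstrap replicates converge to a nondegenerate odd functional of a Gaussian process, an explicit convex region computed from them is an asymptotically valid simultaneous confidence region. It requires no knowledge of the rate of convergence, and for asymptotically linear estimators it can be made arbitrarily close to the Wald ellipsoid. The proof uses Gromov's waist inequality. For random half-samples and a real parameter we need no limit distribution at all. If the observations are independent, the estimator is asymptotically median unbiased, and the influence of single observations vanishes, then the nominal 95% percentile interval has asymptotic coverage above 94.9999%. For equivariant regression estimators and independent symmetric errors, the half-sample interval of level $1-\alpha$ has coverage at least $1-2\alpha$ at every sample size.

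## 1 Introduction

Let $Z_n=\{(x_i,y_i);\ i=1,\dots,n\}$ be a regression dataset, where $x_i\in\mathbb R^p$ has last coordinate 1. A fit $\theta\in\mathbb R^p$ has residuals $r_i(\theta)=y_i-x_i^t\theta$. The following notion is due to Rousseeuw and Hubert [25].

**Definition 1.** The regression depth of $\theta$ is
$$\operatorname{rdepth}(\theta,Z_n)=\min_a\ \#\{i;\ r_i(\theta)\,x_i^ta\ge0\},$$
where $a$ ranges over the unit vectors with $x_i^ta\ne0$ for all $i$.

The deepest regression (DR) is the average of the fits of maximal depth through $p$ observations. It estimates a linear conditional median, also when the errors are skewed and heteroscedastic. Its limit distribution, studied by He and Portnoy [18] and Bai and He [2], is a min–max functional of a Gaussian process and depends on unknown functions. Van Aelst, Rousseeuw, Hubert and Struyf [27, Section 4.2] instead obtained simultaneous confidence regions from the cloud of bootstrapped fits. They did not prove a coverage property.

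The usual justification of such a region is that the bootstrap reproduces the sampling distribution. This fails for nondifferentiable functionals (Dümbgen [11], Fang and Santos [13]), and we will see that it fails for DR. The known remedies restore consistency by subsampling [23] or by estimating part of the limit [8,13]. Cavaliere and Georgiev [9] give conditions under which a random bootstrap limit still yields uniform p-values. There is also numerical evidence that percentile intervals can overcover when the bootstrap is inconsistent. Léger and MacGibbon [22] observed this for a cube root estimator, and Chakraborty and Ghosal [10] for related credible intervals.

In this paper we prove that such coverage is a general phenomenon. It follows from isoperimetric inequalities, in which linear statistics are the extreme case. Thus, under the conditions below, the classical situation where the bootstrap is consistent is the least favorable one for coverage.

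Section 2 derives the bootstrap limit of DR and its inconsistency, under a uniqueness condition that we prove for $p=2$. In Section 3 we construct simultaneous confidence regions that are valid for every estimator whose bootstrap limit is a nondegenerate odd Gaussian functional, and apply them to DR. Section 4 treats half-samples. There we replace the Gaussian limit and the symmetry by two weak conditions: vanishing median bias and vanishing influence of single observations. We also give a finite-sample bound for symmetric errors. All proofs are in the Appendix.

## 2 The bootstrap distribution of deepest regression

Let $p\ge2$ be fixed. We use the following version of the semiparametric model of [27].

**(H)** The observations are i.i.d. The first $p-1$ coordinates of $x$ have a strictly positive density, and $E|x|^2<\infty$. Given $x$, the error $e=y-x^t\theta_0$ has median zero and a density $f(t|x)$ which is bounded in $(t,x)$, and is continuous and positive at $t=0$.

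Let $\mathcal E$ be the space of odd continuous functions on the unit sphere, with the supremum norm $\|\cdot\|$. Let $W$ be the centered Gaussian element of $\mathcal E$ with
$$E\,W(a)W(a')=\tfrac14E[\operatorname{sign}(x^ta)\operatorname{sign}(x^ta')].$$
For $w\in\mathcal E$ and $\beta\in\mathbb R^p$ put
$$V_w(\beta)=\|w-c^t\beta\|,\qquad c(a)=E[f(0|x)\operatorname{sign}(x^ta)\,x].$$
Let $T_0(w)$ be the minimizer of $V_w$ with the smallest norm. The limit of DR is determined by $V_W$ under the following condition.

**(U)** Almost surely, $V_W$ has only one minimizer.

We prove (U) for $p=2$ only. In higher dimensions it can be avoided by averaging over more fits. For $\eta>0$, let $\mathrm{DR}_\eta$ be the centroid of the set of fits whose depth, as a fraction of the sample size, is within $\eta/\sqrt n$ of the maximum. Let $T_\eta(w)$ be the centroid of $\{\beta;\ V_w(\beta)\le\min V_w+\eta\}$, and write $\mathrm{DR}_0=\mathrm{DR}$. Note that $T_\eta(-w)=-T_\eta(w)$ for all $\eta\ge0$, even when the errors are skewed.

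Fix $\sigma\ge1$. A bootstrap sample consists of $\lfloor n/\sigma^2\rfloor$ observations drawn from $Z_n$ with replacement, so $\sigma=1$ gives the ordinary bootstrap. Denote the estimate $\mathrm{DR}_\eta$ by $\hat\theta$. Its replicates, computed with the same tolerance $\eta/\sqrt n$, are $\hat\theta^{(1)},\hat\theta^{(2)},\dots$. Throughout, $W_1,W_2,\dots$ are independent copies of $W$.

**Theorem 1.** *Assume (H).*

*(a) If $p=2$, then (U) holds.*

*(b) Let $\eta>0$, or let $\eta=0$ and assume (U). Then for every $m$*
$$\sqrt n\,\big(\hat\theta-\theta_0,\ \hat\theta^{(1)}-\theta_0,\dots,\hat\theta^{(m)}-\theta_0\big)\Rightarrow\big(T_\eta(W),\ T_\eta(W+\sigma W_1),\dots,T_\eta(W+\sigma W_m)\big).$$
*The conditional law of $T_\eta(W+\sigma W_1)$ given $W$ has a density.*

*(c) Under (U),*
$$E|T_0(W+W_1)-T_0(W)|^2>E|T_0(W)|^2.$$
*Hence the ordinary bootstrap of DR is inconsistent.*

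Theorem 1 says that the cloud of bootstrap fits does not have the shape of the sampling distribution, already in simple regression. A coverage proof therefore cannot rest on their similarity.

## 3 Confidence regions

### 3.1 Regions from a cloud of fits

In this subsection and the next, $p\ge1$ is arbitrary. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and put
$$\tau_s(u)=\Phi(\Phi^{-1}(u)+s).$$
For a distribution $\nu$ on $\mathbb R^p$, let $Q_v$ be the left-continuous quantile function of $v^tX$, where $X\sim\nu$. Fix a trimming proportion $0<\delta\le1/(p+1)$.

**Definition 2.** For $s>0$ let
$$h_s(v,\nu)=\operatorname*{ave}_{p\delta\le u\le1-\delta}Q_v(\tau_s(u)),\qquad C_s(\nu)=\{\theta;\ v^t\theta\le h_s(v,\nu)\text{ for all }v\}.$$
The average is with respect to Lebesgue measure. For $\delta=1/(p+1)$ it is the value at $u=1-\delta$.

The region $C_s(\nu)$ is compact, convex and affine equivariant. For $p=1$ and $\delta=1/2$ it is the percentile interval of level $2\Phi(s)-1$. For $\delta=1/(p+1)$ it is essentially a halfspace depth region. Yeh and Singh [30] used such regions for consistent bootstraps, calibrating them by the fraction of replicates they contain. The map $\tau_s$ is Wang's distortion [29], and the untrimmed version of $C_s$ is a weighted-mean region in the sense of Dyckerhoff and Mosler [12].

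### 3.2 Coverage

Consider any estimator of a parameter $\theta_0\in\mathbb R^p$, with replicates $\hat\theta^{(j)}$ that are i.i.d. given the data. Now let $W$ be any centered Gaussian element of a separable Fréchet space, $T$ a Borel map from that space to $\mathbb R^p$, and $\sigma>0$. Let $\nu$ be the conditional law of $T(W+\sigma W_1)$ given $W$. We use three conditions.

**(G1)** There are numbers $\lambda_n>0$ such that, for every $m$,
$$\big(\lambda_n(\hat\theta^{(j)}-\theta_0)\big)_{j\le m}\Rightarrow\big(T(W+\sigma W_j)\big)_{j\le m}.$$

**(G2)** There is a continuous linear involution $R$ such that $RW$ has the law of $W$, and $T(R(W+\sigma W_1))=-T(W+\sigma W_1)$ almost surely.

**(G3)** Almost surely, $\nu$ gives no mass to any hyperplane through the origin.

We call $T$ odd if (G2) holds. The simplest case is $Rw=-w$. No continuity or moment condition is imposed on $T$.

**Theorem 2.** *Let $\rho^2$ be the $1-\alpha$ quantile of the $\chi_p^2$ distribution. Under (G2),*
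$$P\big(0\in C_{\rho/\sigma}(\nu)\big)\ge1-\alpha.\tag{1}$$
*Let $\hat\nu_n$ be the empirical distribution of $m_n$ replicates, where $m_n\to\infty$. Under (G1)–(G3),*
$$\liminf_{n\to\infty}P\big(\theta_0\in C_{\rho/\sigma}(\hat\nu_n)\big)\ge1-\alpha.\tag{2}$$

The region in (2) does not involve $\lambda_n$, $T$ or the covariance of $W$.

Little is lost in the classical case. If $T$ is linear and $T(W)\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, then $C_{\rho/\sigma}(\nu)$ is the ellipsoid centered at $T(W)$ with Mahalanobis radius $\rho+\sigma b$. Here $b$ is the average of $\Phi^{-1}$ over $[p\delta,1-\delta]$. We have $b=0$ for $p=1$, and $b\to0$ as $\delta\to0$ for every $p$. Hence no constant smaller than $\rho$ works for all $\delta$. For example, with $p=2$, $\alpha=0.05$, $\sigma=1$ and $\delta=0.01$ the radius is 2.47, against 2.45 for the Wald ellipsoid.

When $\rho/\sigma$ is large the region uses extreme quantiles, so many replicates are needed. Smaller bootstrap samples, corresponding to a larger $\sigma$, reduce this need.

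### 3.3 Application to deepest regression

By Theorem 1, deepest regression satisfies (G1)–(G3) with $Rw=-w$. These conditions are inherited by any linear image of full row rank.

**Corollary 1.** *Assume (H). Use DR if $p=2$ or (U) holds, or use $\mathrm{DR}_\eta$ with $\eta>0$ in any fixed dimension. Each of the following has asymptotic coverage at least $1-\alpha$:*

*(a) the ordinary bootstrap percentile interval for $v^t\theta_0$, for any fixed $v\ne0$;*

*(b) the region $C_{\rho/\sigma}(\hat\nu_n)$ for $\theta_0$;*

*(c) the band*
$$-h_{\rho/\sigma}(-x,\hat\nu_n)\le x^t\theta_0\le h_{\rho/\sigma}(x,\hat\nu_n),$$
*simultaneously for all $x$.*

To compute the band at $x$ we sort the fitted values $x^t\hat\theta^{(j)}$ and take two weighted averages. Parts (b) and (c) serve the same purpose as the ellipsoid and band of [27]. That ellipsoid is based on a robust covariance matrix of the cloud, and we do not settle its coverage.

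### 3.4 Cube root limits

The cube root estimators of Kim and Pollard [20] have limits of the form
$$T(W)=\operatorname*{argmax}_t\,\{W(t)-t^tAt\},$$
where $A$ is positive definite, $W(0)=0$, and $W$ has stationary increments. When the maximizer exists and is unique almost surely, (G2) holds with $(Rw)(t)=w(-t)$. Thus (1) holds for these limits, and (2) holds whenever (G1) and (G3) do.

In particular, let $W$ be two-sided Brownian motion and $Z=P(T(W+W_1)\ge0\mid W)$. Since $T(W+W_1)$ has a density, (1) gives
$$P(\alpha/2\le Z\le1-\alpha/2)\ge1-\alpha\qquad\text{for all }0<\alpha<1.$$
This is the inequality found numerically in [10].

## 4 Half-samples

### 4.1 Coverage without a limit distribution

Condition (G1) has to be verified for each estimator, and there may be no limit when the dimension grows. For a real parameter $\vartheta$ we can do without it.

Let $z_1,\dots,z_n$ be independent observations of any kind, not necessarily identically distributed. For each $S\subset\{1,\dots,n\}$, let $T_S$ be an estimate of $\vartheta$ that depends only on $(z_i)_{i\in S}$. Choose $S$ by keeping each index independently with probability $1/2$. Write $P_S$ and $E_S$ for probability and expectation over this choice, given the data.

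**Definition 3.** The half-sample percentile interval is
$$J_n=\{t;\ P_S(T_S\le t)\ge\alpha/2\ \text{ and }\ P_S(T_S\ge t)\ge\alpha/2\}.$$
An undefined $T_S$ is counted as equal to $t$.

This interval goes back to Hartigan, who justified it for means of symmetric variables [16] and for asymptotically normal statistics [17].

Let $g(S)$ equal $1$, $1/2$ or $0$ according as $T_S$ is below, equal to, or above $\vartheta$, with $g(S)=1/2$ if $T_S$ is undefined. Put
$$u=E_S\,g(S),\qquad u_i=E_S[g(S)\mid i\notin S],\qquad\kappa_n=E\max_i|u-u_i|.$$
Then $|Eu-1/2|$ is the median bias of $T_S$. The quantity $\kappa_n$ measures the influence of single observations. It is at most the probability that $g(S)$ can be changed by adding or deleting one index. Hence $\kappa_n\to0$ whenever the largest such change of $T_S$ is smaller than $|T_S-\vartheta|$ with probability tending to one.

Let $z=\Phi^{-1}(1-\alpha/2)$, and let $\xi$ be standard Gaussian. Define $s_\alpha>0$ and $\alpha^*$ by
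$$E\,\Phi\big(\max(\xi-s_\alpha,-z)\big)=\tfrac12,\qquad\alpha^*=\Phi(-z+s_\alpha)+\Phi(-z-s_\alpha).\tag{3}$$
The expectation is strictly decreasing in $s_\alpha$, so the solution is unique. For $\alpha=0.05$ we have $s_\alpha<0.0025$ and $\alpha^*<0.050001$.

**Theorem 3.** *Let the observations be independent. Their distributions, the estimator and $\vartheta$ may all depend on $n$. If $Eu\to1/2$ and $\kappa_n\to0$, then*
$$\liminf_{n\to\infty}P(\vartheta\in J_n)\ge1-\alpha^*.$$
*If moreover $u$ and $1-u$ have the same distribution, then $\alpha^*$ can be replaced by $\alpha$.*

The length of $J_n$ adapts to the accuracy of the estimator. If $T_S$ is always defined, Markov's inequality gives
$$P\big(J_n\not\subset[\vartheta-t,\vartheta+t]\big)\le\frac2\alpha\,P(|T_S-\vartheta|>t).$$
For an asymptotically linear estimator and i.i.d. data, the conditional central limit theorem shows that $J_n$ agrees with the Wald interval to first order.

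The closest general method is the HulC of Kuchibhotla, Balakrishnan and Wasserman [21]. It takes the range of estimates from a few disjoint batches and needs only a small median bias. However, it depends on the random split, and in regular problems its expected length exceeds that of the Wald interval. Theorem 3 removes both drawbacks, at the price of the condition $\kappa_n\to0$.

That condition cannot be dropped. For uniform data on $[0,\vartheta]$, the estimator $T_S=2^{1/|S|}\max_{i\in S}z_i$ is median unbiased. With probability tending to $1/4$ the sample maximum lies below $\vartheta(1-2\log2/n)$, and then $u$ is asymptotically 1. So the limiting coverage is at most $3/4$ for every $\alpha$.

Nor can half-samples be replaced by the ordinary bootstrap in this generality. For continuous data, the mean of the distinct observations is the sample mean, but its bootstrap variance is asymptotically too small by the factor $e-1$.

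### 4.2 Symmetric errors

For symmetric errors, a weaker bound holds with no influence condition.

**Theorem 4.** *Suppose that, given the regressors, the errors $y_i-x_i^t\theta_0$ are independent and symmetric about zero. Take a regression equivariant estimator that changes sign with the responses, and is defined exactly when the regressors span $\mathbb R^p$. Let $\hat\theta_S$ be its value on the subsample $S$, and put $T_S=v^t\hat\theta_S$. Then for all $n$ and $p$,*
$$P(v^t\theta_0\in J_n)\ge1-2\alpha.$$

Theorem 4 applies to DR in every dimension, without (H) or (U). In this setting $u$ and $1-u$ have the same distribution. So Theorem 3 improves the bound to $1-\alpha-o(1)$ along any sequence with $\kappa_n\to0$. We have not verified that condition for DR in growing dimension.

## Appendix

We use standard facts on Gaussian measures, namely Cameron–Martin spaces, series expansions and Wiener chaos, as given in [6].

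### Proof of Theorem 1

Put $N(a)=E[f(0|x)|x^ta|]$. This is a norm. For unit vectors $a,a'$ we have
$$c(a')^ta\le N(a),\quad\text{with equality if and only if }a'=a,\tag{4}$$
because the design density is positive. In particular $\|c^t\beta\|=N(\beta)$. So $V_w$ is convex and coercive, and its minimizers have norm at most $C\|w\|$ for a constant $C$.

Let $\mathcal H$ be the Cameron–Martin space of $W$. It consists of the functions $a\mapsto E[\psi(x)\operatorname{sign}(x^ta)]$ with $E\psi^2<\infty$, so it contains the coordinates of $c$. If an odd signed measure $\mu$ annihilates $\mathcal H$, then $\int\operatorname{sign}(x^ta)\,\mu(da)=0$ for almost all $x\in\mathbb R^p$. The hemispherical transform is injective on odd measures [26], so $\mu=0$. Therefore $\mathcal H$ is dense in $\mathcal E$.

**(a)** Suppose that $\beta\pm b$ both minimize $V_W$, with $b\ne0$. Then $\beta$ is a minimizer too. Let $A$ be the set where the odd function $c^t\beta-W$ attains its maximum. Optimality of $\beta\pm b$ gives $c(a)^tb=0$ on $A$. Optimality of $\beta$ gives $0\in\operatorname{conv}c(A)$.

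By (4), $c$ never vanishes, and $c(a)$ and $c(a')$ are positive multiples of each other only if $a=a'$. For $p=2$ it follows that $A$ is an antipodal pair. The maximum is then zero by oddness, so $W=c^t\beta$. This has probability zero, since the support of $W$ is infinite-dimensional.

**(b)** Let $m_{b,a}=1\{(e-x^tb)\,x^ta\ge0\}$. These functions form a VC class, and hence a Donsker class. Let $P'$ denote the empirical distribution of either the data or one of the bootstrap samples. By the bootstrap central limit theorem [28, Section 3.6], the processes $\sqrt n(P'-P)$ converge jointly to $G,G+\sigma G_1,\dots,G+\sigma G_m$, where the $G$'s are independent $P$-Brownian bridges. The process $a\mapsto Gm_{0,a}$ has the law of $W$.

Let $F(\cdot|x)$ be the conditional distribution function of $e$. Then
$$\tfrac12-Pm_{b,a}=E\big[\operatorname{sign}(x^ta)\big(F(x^tb|x)-\tfrac12\big)\big]=c(a)^tb+o(|b|),\tag{5}$$
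uniformly in $a$, by dominated convergence. For $a=b/|b|$ the middle expression equals $E|F(x^tb|x)-1/2|$, which is nondecreasing along rays. It is therefore at least $c_0\min(|b|,1)$ for some $c_0>0$.

Put
$$V_n(\beta)=\sqrt n\,\sup_a\big(\tfrac12-P'm_{\beta/\sqrt n,\,a}\big),$$
where $a$ ranges over the dense set in Definition 1. The relative depth of $\theta_0+\beta/\sqrt n$ is $1/2-V_n(\beta)/\sqrt n$. We have $V_n(0)=O_P(1)$ and, uniformly in $\beta$,
$$V_n(\beta)\ge c_0\min(|\beta|,\sqrt n)-O_P(1).$$
So the set $\{V_n\le\inf V_n+\eta\}$ is bounded in probability.

Moreover, $\sup_aP(m_{b,a}-m_{0,a})^2\to0$ as $b\to0$. By (5) and asymptotic equicontinuity, the functions $V_n$ converge jointly in law, uniformly on compact sets, to $V_W$ and the $V_{W+\sigma W_j}$.

Let $\eta=0$. The limits have unique minimizers by (U) and scaling. Hence all deepest fits converge, and so do their averages. Now let $\eta>0$. By convexity the set $\{V_w=\min V_w+\eta\}$ has volume zero, so the centroids converge.

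Finally, the coordinates of $c$ are linearly independent elements of $\mathcal H$. Thus $W_1=c^tY+W_1^\perp$, where $Y$ is a nondegenerate Gaussian vector independent of $W_1^\perp$. Almost surely
$$T_\eta(W+\sigma W_1)=\sigma Y+T_\eta(W+\sigma W_1^\perp),$$
which has a density given $W$.

**(c)** The vector $T_0(W)$ is square integrable and odd. Let $t_k$ be the second moment of its component in the $k$th Wiener chaos, so that $t_0=0$. Since $T_0$ is positively homogeneous, Mehler's formula gives
$$E|T_0(W+W_1)-T_0(W)|^2=\sum_{k\ge1}\big(3-2^{(3-k)/2}\big)t_k.$$
This exceeds $\sum_kt_k$ unless $T_0(W)$ belongs to the first chaos.

Suppose that it does. Then there is a linear map $L$ on $\mathcal H$ with $T_0(W+h)=T_0(W)+Lh$ almost surely, for each $h\in\mathcal H$. By homogeneity $T_0(h+W/j)\to Lh$ as $j\to\infty$, so $Lh$ minimizes $V_h$. In particular $|Lh|\le C\|h\|$. Hence $L$ extends continuously to $\mathcal E$, and $Lh$ minimizes $V_h$ for all $h\in\mathcal E$.

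Represent $L$ by a finite vector measure, and choose $a_0$ such that $\pm a_0$ are not atoms. Take $h_j\in\mathcal E$ supported in shrinking neighborhoods of $\pm a_0$, with $0\le h_j\le1=h_j(a_0)$ on the neighborhood of $a_0$. Then $Lh_j\to0$, so $\min V_{h_j}\to1$. But for $\beta=a_0/(2N(a_0))$, inequality (4) and the continuity of $c$ give $V_{h_j}(\beta)\to1/2$. This is a contradiction.

Consistency of the bootstrap would force $T_0(W+W_1)-T_0(W)$ and $T_0(W)$ to have the same law, by (b). So the bootstrap is inconsistent. ∎

### Proof of Theorem 2

We need two lemmas. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Gromov's waist theorem [15] gives the inequality below for some fiber of an arbitrary continuous map. We need the fiber over zero of an odd map. We claim no novelty for this variant, but include a proof. It follows Gromov's partition argument, with Caffarelli's theorem used as in Akopyan and Karasev [1].

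**Lemma 1.** *Let $k>p$, let $\Lambda:\mathbb R^k\to\mathbb R^p$ be continuous and odd, and let $\mathcal Z=\Lambda^{-1}(0)$. Then for all $r>0$,*
$$\gamma\{x;\ \operatorname{dist}(x,\mathcal Z)\le r\}\ge P(\chi_p\le r).$$

**Proof.** Fix a ball $B$ with center 0 and radius $\ell$. For a convex body $K\subset B$, let $\nabla\varphi_K$ be the Brenier map from $\gamma$ to $\gamma$ conditioned on $K$. By Caffarelli's theorem [7] this map is 1-Lipschitz. Put $o(K)=\nabla\varphi_K(0)$. Then $o(-K)=-o(K)$. By the Arzelà–Ascoli theorem and the uniqueness of Brenier maps, $o(K)$ is continuous in $K$.

*Step 1: a partition with all centers in $\mathcal Z$.* Fix coordinate subspaces $L_0,\dots,L_d$ of dimension $p+1$. A unit vector $v_*\in L_0$ determines $K_\emptyset=B\cap\{v_*^tx\ge0\}$. For each binary word $\omega$ of length $j<d$, choose a unit vector $v_\omega\in L_{j+1}$. Cut $K_\omega$ into two parts of equal $\gamma$-measure by a hyperplane normal to $v_\omega$. Call them $K_{\omega0}$ and $K_{\omega1}$, with $v_\omega$ pointing into the latter.

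These choices form the manifold $(S^p)^M$, where $M=2^d$. Let $s_\omega$ be the sum of $\Lambda(o(K))$ over the final pieces $K\subset K_\omega$. Consider the continuous map
$$\Gamma=\big(s_\emptyset,\ (s_{\omega1}-s_{\omega0})_\omega\big):(S^p)^M\to(\mathbb R^p)^M.$$
It commutes with two kinds of signed permutations of the $M$ components:

- negating component $\omega$ and interchanging the two subtrees below $\omega$, which only relabels the pieces;
- negating all components, which reflects every piece in the origin.

These generate a group of order $2^M$, the product of the automorphism group of the tree and $\{\pm1\}$. It acts freely on $(S^p)^M$. Indeed, an element involving the reflection negates $v_*$, and any other nontrivial element negates $v_\omega$ at a highest node whose subtrees it interchanges.

Equivariant maps are thus sections of a vector bundle of rank $pM$ over a closed manifold of dimension $pM$. One such map deletes the last coordinate on each sphere. Its zeros are nondegenerate and form a single orbit. So the mod 2 Euler number of the bundle is 1, and $\Gamma$ has a zero.

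At this zero all $s_\omega$ vanish. Adding the reflected pieces, we obtain a partition of $B$ into convex bodies $K$ with $o(K)\in\mathcal Z$.

*Step 2: thin pieces.* Let the $L_j$ run cyclically through all coordinate subspaces of dimension $p+1$. The Gaussian density is bounded above and below on $B$, so each half of a cut body has at least a fixed fraction of its volume.

Suppose the normal of the cut lies in $L_j$. Then the projections of the two halves on $L_j$ partition the projection of the body. By the Rogers–Shephard inequality, the volume of a convex body is comparable to the volume of its projection times that of its largest orthogonal section. So the projection of each half has at least a fixed fraction $c_1>0$ of the projected volume, and therefore at most the fraction $1-c_1$.

Consequently, as $d\to\infty$, all $(p+1)$-dimensional coordinate projections of the final pieces have uniformly small volume. A convex body that is not within $\varepsilon$ of a $p$-dimensional affine subspace contains a $(p+1)$-dimensional ball of radius $\varepsilon/k$, by John's theorem. Some coordinate projection of that ball has volume bounded below. Hence, for large $d$, every piece is within $\varepsilon$ of a $p$-dimensional affine subspace.

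*Step 3: the estimate on a piece.* Let $\Pi$ be the orthogonal projection on the direction space of this subspace, and write $\varphi=\varphi_K$. Fix $x$ and put $y=x-\Pi x$. Since $\nabla\varphi$ takes values in $K$, the function $w\mapsto\varphi(w+y)-\varphi(w)$ has oscillation at most $2\varepsilon|y|$ on $\mathbb R^k$. Its gradient is 2-Lipschitz, and therefore has norm at most $\sqrt{8\varepsilon|y|}$. Taking $w=\Pi x$ gives
$$|\nabla\varphi(x)-o(K)|\le|\Pi x|+\sqrt{8\varepsilon|x|}.$$
So the points within $r+\sqrt{8\varepsilon\ell}$ of $\mathcal Z$ carry at least the fraction $P(\chi_p\le r)-\gamma(B^c)$ of $\gamma(K)$. Sum over the pieces, let $\varepsilon\to0$, and then let $\ell\to\infty$. ∎

The second lemma extends Rado's centerpoint theorem [24] to trimmed means.

**Lemma 2.** *For every distribution $\mu$ on $\mathbb R^p$ and every $s>0$, the set $C_s(\mu)$ is nonempty.*

**Proof.** By Helly's theorem and compactness, it suffices to satisfy the constraints for any $p+1$ directions $v_0,\dots,v_p$. On an atomless probability space take $X\sim\mu$, and uniform variables $U_j$ with $v_j^tX=Q_{v_j}(U_j)$.

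Let $\varepsilon>0$ be the minimum of $\tau_s(u)-u$ over $[p\delta,1-\delta]$. The event
$$A=\{U_j\le1-\delta+\varepsilon\text{ for all }j\}$$
has probability greater than $1-(p+1)\delta$. If $\delta=1/(p+1)$, almost any value of $X$ on $A$ satisfies the constraints.

Otherwise choose $A'\subset A$ of probability exactly $1-(p+1)\delta$ on which $X$ is bounded, and put $\theta=E[X\mid A']$. Since $Q_{v_j}$ is nondecreasing,
$$v_j^t\theta\le\operatorname*{ave}_{p\delta\le u\le1-\delta}Q_{v_j}(u+\varepsilon)\le h_s(v_j,\mu).\qquad∎$$

**Proof of (1).** Replacing $T$ by $(T-T\circ R)/2$, we may assume that $T\circ R=-T$ everywhere. The Gaussian elements $W^\pm=(W\pm RW)/2$ are uncorrelated and hence independent. Write $W^-=\sum_j\xi_je_j$ with independent standard Gaussian $\xi_j$ and $Re_j=-e_j$, where some $e_j$ may be zero.

Fix $k>p$ and the value of $W^+$. For $x\in\mathbb R^k$, let $\nu_x$ be the conditional law of $T(W+\sigma W_1)$ given this value and $(\xi_1,\dots,\xi_k)=x$. Applying $R$ shows that $\nu_{-x}$ is the reflection of $\nu_x$, so
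$$C_s(\nu_{-x})=-C_s(\nu_x).\tag{6}$$

The law $\nu_x$ is obtained from $N(x,\sigma^2I_k)$ by a Markov kernel that does not depend on $x$. If $|x-x'|\le\sigma t$, the Neyman–Pearson lemma therefore gives $\nu_{x'}(A)\le\tau_t(\nu_x(A))$ for all Borel sets $A$. (This is the well-known Lipschitz property of Gaussian smoothing; compare [3].) Thus the $u$-quantile of any projection of $\nu_x$ is at most the $\tau_t(u)$-quantile of the same projection of $\nu_{x'}$. Since $\tau_t\circ\tau_s=\tau_{s+t}$,
$$C_s(\nu_x)\subset C_{s+t}(\nu_{x'})\qquad\text{whenever }|x-x'|\le\sigma t.\tag{7}$$

Fix $0<\varepsilon<s/2$. By Lemma 2 we can pick a point of $C_\varepsilon(\nu_x)$ for each $x$. By (7), this point belongs to $C_{2\varepsilon}(\nu_{x'})$ for all $x'$ near $x$. A partition of unity and convexity yield a continuous map $\Lambda_0$ with $\Lambda_0(x)\in C_{2\varepsilon}(\nu_x)$. By (6), the odd map
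$$\Lambda(x)=\tfrac12\big(\Lambda_0(x)-\Lambda_0(-x)\big)$$
has the same property.

Using (7) again, we see that $0\in C_s(\nu_x)$ whenever $x$ is within $\sigma(s-2\varepsilon)$ of a zero of $\Lambda$. Apply Lemma 1, let $\varepsilon\to0$, and integrate over $W^+$. This gives
$$P\big(0\in C_s(\nu^{(k)})\big)\ge P(\chi_p\le\sigma s),\tag{8}$$
where $\nu^{(k)}$ is the conditional law of $T(W+\sigma W_1)$ given $W^+,\xi_1,\dots,\xi_k$.

If $\mu_j\Rightarrow\mu$, $v_j\to v$ and $s<s'$, then the usual convergence of quantile functions and Fatou's lemma give
$$h_s(v,\mu)\le\liminf_jh_s(v_j,\mu_j)\le\limsup_jh_s(v_j,\mu_j)\le h_{s'}(v,\mu).\tag{9}$$
By martingale convergence, $\nu^{(k)}\Rightarrow\nu$ almost surely. So $0\in C_{s'}(\nu)$ whenever the event in (8) occurs for infinitely many $k$. This has probability at least $P(\chi_p\le\sigma s)$. Letting $s\uparrow s'$, we obtain
$$P\big(0\in C_{s'}(\nu)\big)\ge P(\chi_p\le\sigma s')\qquad\text{for all }s'>0,\tag{10}$$
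which contains (1).

**Proof of (2).** Let $\mu_n$ be the image of $\hat\nu_n$ under $\theta\mapsto\lambda_n(\theta-\theta_0)$. For bounded continuous $\psi_1,\dots,\psi_l$, condition (G1) and $m_n\to\infty$ give
$$E\prod_{j\le l}\int\psi_j\,d\mu_n\to E\prod_{j\le l}\int\psi_j\,d\nu.$$
By the method of moments, the random measures $\mu_n$ converge in law to $\nu$.

Put $s=\rho/\sigma$, and let $\mathcal O$ be the set of distributions $\mu$ with $h_s(v,\mu)>0$ for all unit vectors $v$. By (9) and compactness of the sphere, $\mathcal O$ is open.

Suppose that $s'<s$ and $0\in C_{s'}(\nu)$, but $\nu\notin\mathcal O$. Then $h_{s'}(v,\nu)=h_s(v,\nu)=0$ for some unit vector $v$. By monotonicity, $Q_v$ is then constant on the interval $(\tau_{s'}(p\delta),\tau_s(1-\delta))$, and the constant is zero. By (G3) this has probability zero.

Affine equivariance, the portmanteau theorem and (10) now give
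$$\liminf_nP\big(\theta_0\in C_s(\hat\nu_n)\big)\ge P(\nu\in\mathcal O)\ge P(\chi_p\le\sigma s').$$
Let $s'\uparrow s$. ∎

### Proof of Theorem 3

Put $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and satisfies $II''=-1$ on $(0,1)$. The first lemma adapts Bobkov's inequality and its tensorization proof [5] to the deletion of observations.

**Lemma 3.** *Let $Y,Y_1,\dots,Y_n$ be functions of $z_1,\dots,z_n$ with values in $[\varepsilon,1-\varepsilon]$, where $Y_i$ does not depend on $z_i$. Put $\Delta_i=Y-Y_i$. Then*
$$I(EY)\le E\Big(I(Y)^2+\sum_i\Delta_i^2\Big)^{1/2}+C_\varepsilon\sum_iE|\Delta_i|^3,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** For $y\in[\varepsilon,1-\varepsilon]$ put $k_y(t)=(I(t)^2+(t-y)^2)^{1/2}$. At $t=y$ this function has value $I(y)$, derivative $I'(y)$, and second derivative $I''(y)+1/I(y)=0$. For any random variable $X\in[\varepsilon,1-\varepsilon]$, Taylor's formula and the concavity of $I$ therefore give
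$$E\,k_y(X)\ge I(EX)-C_\varepsilon E|X-y|^3.\tag{11}$$

Let $E_i$ denote expectation given $z_1,\dots,z_i$. Let $A_i$ be the Euclidean norm of the vector
$$\big(I(E_iY),\ E_i\Delta_1,\dots,E_i\Delta_i\big).$$
By independence, $y=E_iY_i$ depends only on $z_1,\dots,z_{i-1}$. Also $A_i$ is the norm of $(k_y(E_iY),E_i\Delta_1,\dots,E_i\Delta_{i-1})$. Jensen's inequality and the conditional form of (11) give
$$E_{i-1}A_i\ge A_{i-1}-C_\varepsilon E_{i-1}|\Delta_i|^3.$$
Take expectations and sum over $i$. ∎

The next lemma is a form of the level-one inequality for functions on the discrete cube; compare [19]. Put $d_i=u-u_i$, $d_*=\max_i|d_i|$ and $D=(\sum_id_i^2)^{1/2}$.

**Lemma 4.** *For every dataset, $D\le1/2$ and $D\le I(u)+\sqrt{d_*}$.*

**Proof.** Let $\zeta_i=1$ if $i\in S$ and $\zeta_i=-1$ otherwise. Then $d_i=E_S[g(S)\zeta_i]$, so $D\le1/2$ by Bessel's inequality.

Suppose that $D>0$, so that $0<u<1$. Put $X=\sum_id_i\zeta_i/D$ and $t=-\Phi^{-1}(u)$. By the mean central limit theorem [14], the $L^1$ Wasserstein distance from $X$ to a standard Gaussian $\xi$ is at most $\sum_i|d_i|^3/D^3\le d_*/D$. Since $0\le g\le1$,
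$$D=E_S[g(S)X]\le E_S(X-t)_++tu\le E(\xi-t)_++tu+\frac{d_*}D=I(u)+\frac{d_*}D.$$
Hence $(D-I(u))_+^2\le d_*$. ∎

**Proof of Theorem 3.** It suffices to consider a subsequence along which $u$ converges in law to some $U\in[0,1]$. Then $EU=1/2$.

Let $\psi:[0,1]\to(0,1)$ be smooth, and apply Lemma 3 to $Y=\psi(u)$ and $Y_i=\psi(u_i)$. Here $\Delta_i=\psi'(u)d_i+O(d_i^2)$. By Lemma 4,
$$\Big(\sum_i\Delta_i^2\Big)^{1/2}\le|\psi'(u)|I(u)+C\sqrt{d_*},\qquad\sum_i|\Delta_i|^3\le Cd_*,$$
where $C$ depends only on $\psi$. Since $Ed_*=\kappa_n\to0$, we obtain
$$I(E\psi(U))\le E\,I(\psi(U))+E\big[|\psi'(U)|I(U)\big].\tag{12}$$
By approximation, (12) also holds when $\psi$ takes values in $[0,1]$.

Put $H=\Phi^{-1}(U)\in[-\infty,\infty]$ and $F(t)=P(H\le t)$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[\varepsilon,\infty)$. Put $F_\varepsilon(t)=E\chi(H-t)$. Taking $\psi(u)=\chi(\Phi^{-1}(u)-t)$ in (12) gives
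$$I(F_\varepsilon(t))\le P(t<H<t+\varepsilon)+F_\varepsilon'(t).$$
Integrate over $t$ and let $\varepsilon\to0$. This yields
$$F(t_2)-F(t_1)\ge\int_{t_1}^{t_2}I(F(t))\,dt.$$
So the monotone function $\Phi^{-1}\circ F$ has derivative at least 1 almost everywhere on the set where it is finite. Therefore, whenever $0<F(t_1)<1$,
$$F(t_2)\ge\Phi\big(\Phi^{-1}(F(t_1))+t_2-t_1\big)\qquad\text{for }t_2\ge t_1.\tag{13}$$
The same argument applies to $-H$.

If $\vartheta\notin J_n$, then $u<\alpha/2$ or $u>1-\alpha/2$. Along the subsequence, the limiting noncoverage is thus at most
$$P(H\le-z)+P(H\ge z).\tag{14}$$
We may assume that the first term is the larger. If it is at most $\alpha/2$, we are done. Otherwise write $F(-z)=\Phi(s-z)$ with $s>0$. Here $s$ is finite, because $EU=1/2$.

By (13), $F(t)\ge\Phi(t+s)$ for all $t\ge-z$. This has two consequences. First, (14) is at most $\Phi(-z+s)+\Phi(-z-s)$, which increases with $s\ge0$. Second, $H$ is stochastically smaller than $\max(\xi-s,-z)$, so
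$$\tfrac12=E\Phi(H)\le E\,\Phi\big(\max(\xi-s,-z)\big).$$
By (3) we get $s\le s_\alpha$. Hence (14) is at most $\alpha^*$.

If $u$ and $1-u$ have the same law, then $H$ is symmetric, so $F(t)\le1/2$ for $t<0$. This excludes $s>0$, and (14) is at most $\alpha$. ∎

### Proof of Theorem 4

We use a tournament count, as in the analysis of the jackknife+ by Barber, Candès, Ramdas and Tibshirani [4].

Condition on the regressors and the absolute errors. The vector $\epsilon$ of error signs is uniform on $\{-1,1\}^n$, if zero errors are given random signs. Write $g(\epsilon,S)$ and $u(\epsilon)$ to show the dependence on $\epsilon$. Let $\epsilon^S$ be $\epsilon$ with the signs in $S$ reversed. By equivariance, this reversal negates $T_S-v^t\theta_0$. Hence
$$g(\epsilon,S)+g(\epsilon^S,S)=1,$$
and this also holds when $T_S$ is undefined.

Let $A=\{\epsilon;\ u(\epsilon)<\alpha/2\}$. Each ordered pair in $A\times A$ has the form $(\epsilon,\epsilon^S)$ for exactly one $S$. Therefore
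$$\frac{|A|^2}2=\sum_{\epsilon\in A}\ \sum_{S:\,\epsilon^S\in A}g(\epsilon,S)\le2^n\sum_{\epsilon\in A}u(\epsilon)\le2^n|A|\,\frac\alpha2.$$
Thus $P(u<\alpha/2)\le\alpha$. Applying the same argument to $1-g$ gives $P(u>1-\alpha/2)\le\alpha$. ∎
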